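# A Quarter Goes Backward: A short proof of Newman's bound for the linear ordering problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newman introduced a semidefinite relaxation for the linear ordering problem and proved that, on a random directed graph with edge probability $d/n$ and $d=\omega(1)$, its integrality gap is at most 1.64 with high probability. We give a short, self-contained proof of this theorem, with the stronger bound $3/2+O(1/\sqrt d)$. The reason for the bound is that every vector solution sends about a quarter of the edges backward across its middle cut. We also show that $3/2$ is the true asymptotic gap when $n$ is even, $d=\omega(1)$, $d=o(\log^2 n)$ and the dimension of the vectors is unrestricted. When $d=\omega(\log^2 n)$, the gap tends to 1.

## 1 Introduction

Semidefinite programming has been much more successful for cut problems, beginning with maximum cut [GW95], than for vertex ordering problems. A basic example of the latter is the linear ordering problem, or maximum acyclic subgraph problem, which asks for an ordering of the vertices of a directed graph with as many forward edges as possible. The better of any ordering and its reverse gains half of the edges. Under the Unique Games Conjecture, no polynomial-time algorithm guarantees a better constant factor [GMR08].

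Newman and Vempala showed that the standard polyhedral relaxations have integrality gap approaching 2 on certain sparse random graphs [NV01]. Newman then proposed a semidefinite relaxation and proved that its gap is at most 1.64 with high probability whenever the edge probability is $d/n$ with $d=\omega(1)$ [New04]. Her proof compares forward and backward values through a linear program and passes to the max-$\frac n2$-uncut problem. It then reweights the complete graph with positive and negative weights, and uses the Goemans-Williamson guarantee to produce a cut that a random graph cannot have. She notes that a weaker bound follows from an algorithm of Halperin and Zwick [HZ01].

In this paper, we replace these reductions by one direct estimate. The value that an edge $ij$ loses at the middle cut is a single inner product $x_i\cdot y_j$. The balance constraint says that this inner product averages $1/4$ over all pairs of vertices. In a random graph, its average over the edges is nearly the same. Hence the relaxation has value at most about $3/4$ of the edges, and for $d=\omega(1)$ the gap is at most $3/2+o(1)$ with high probability.

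The tools are known. The bound for a single edge appears in the proof of Lemma 2 of [New04]. To compare edges with all pairs, we follow Guédon and Vershynin [GV16], who combined a union bound over signs with Grothendieck's inequality to analyze semidefinite programs for community detection. Our observation is that this comparison, applied once to the backward term, gives the whole theorem. We prove everything that it needs, including Grothendieck's inequality, in Sections 2–4. Section 5, which is not needed for the theorem, discusses when the constant $3/2$ is attained.

## 2 Orderings and the Middle Cut

Let $G=(V,A)$ be a directed graph without loops on $V=[n]$, and let $m=\lfloor n/2\rfloor$.

### 2.1 The Relaxation

Newman's program has a unit vector $v_0$ and unit vectors $v_i^0,\dots,v_i^n$ for each vertex $i$. Write

$$u_i^h=\tfrac12\big(v_i^h-v_i^{h-1}\big),\qquad f_{ij}=\sum_{1\le h<\ell\le n}u_i^h\cdot u_j^\ell .$$

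The program maximizes $\sum_{ij\in A}f_{ij}$ subject to

$$u_i^h\cdot u_j^\ell\ge 0\qquad \forall\, i,j\in V,\ h,\ell\in[n], \tag{1}$$

$$v_i^0=-v_0,\quad v_i^n=v_0\qquad \forall\, i\in V, \tag{2}$$

$$\Big\|\sum_{i\in V}v_i^m\Big\|^2=n-2m. \tag{3}$$

Let $P_R(G)$ be its optimal value, and let $P(G)$ be the optimal value when all vectors are $\pm1$.

An ordering gives an integral solution: take $v_0=1$, and let $v_i^h$ switch from $-1$ to $1$ at the position of $i$. Then $f_{ij}$ indicates that $i$ precedes $j$. Conversely, an integral solution gives each vertex one position, possibly with ties. So $P(G)$ is the largest number of forward edges in an ordering, and $P(G)\ge |A|/2$.

We note three conventions. The objective displayed in [New04] is four times ours, which does not affect the gap. The balance constraint there has index $n/2$ and right-hand side 0; this is (3) for even $n$, and our upper bound uses only that the left-hand side of (3) is at most 1. Finally, we allow vectors of any dimension, so the upper bound also holds for vectors in $\mathbb R^n$.

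### 2.2 The Backward Term

Given a feasible solution, let

$$x_i=\tfrac12(v_0-v_i^m),\qquad y_j=\tfrac12(v_0+v_j^m).$$

These vectors have norm at most 1. For an ordering, $x_i\cdot y_j$ indicates that $i$ lies in the second half and $j$ in the first.

**Lemma 1.** *Every feasible solution satisfies $f_{ij}\le 1-x_i\cdot y_j$ for all $i,j$, and $\sum_{i,j\in V}x_i\cdot y_j\ge (n^2-1)/4$.*

*Proof.* By (2) and telescoping,

$$\sum_h u_i^h=v_0,\qquad \sum_{h>m}u_i^h=x_i,\qquad \sum_{\ell\le m}u_j^\ell=y_j .$$

Thus the nonnegative numbers $u_i^h\cdot u_j^\ell$, for $h,\ell\in[n]$, add up to 1. Those with $h<\ell$ add up to $f_{ij}$, and the disjoint set of those with $h>m\ge\ell$ add up to $x_i\cdot y_j$. This proves the first claim. For the second, put $z=\sum_i v_i^m$. By (3),

$$\sum_{i,j}x_i\cdot y_j=\tfrac14(nv_0-z)\cdot(nv_0+z)=\tfrac14\big(n^2-\|z\|^2\big)\ge\tfrac14(n^2-1).\qquad\square$$

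## 3 Signs and Vectors on Random Graphs

Let $\vec G_p$ be the distribution in which each ordered pair of distinct vertices is an edge independently with probability $p=d/n$. Set $M_{ij}=1-p$ if $ij\in A$ and $M_{ij}=-p$ otherwise, including when $i=j$. The next lemma is standard; compare Lemma 4.1 of [GV16].

**Lemma 2.** *Let $1\le d\le n$. With probability at least $1-(4/e^2)^n$, all $s,t\in\{-1,1\}^n$ satisfy $\big|\sum_{i,j}M_{ij}s_it_j\big|\le 4n\sqrt d$.*

*Proof.* Fix $s,t$ and let $X=\sum_{i\ne j}M_{ij}s_it_j$. The terms are independent, with mean 0, variance at most $p$ and absolute value at most 1. Since $e^a\le 1+a+a^2$ for $|a|\le1$,

$$E\big[e^{X/\sqrt d}\big]\le(1+p/d)^{n^2}\le e^n .$$

By Markov's inequality, $\Pr[X>3n\sqrt d]\le e^{-2n}$. Take a union bound over the $4^n$ pairs $s,t$. This also bounds $-X$, because we can replace $s$ by $-s$. The diagonal contributes at most $pn=d\le n\sqrt d$ in absolute value. $\square$

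We pass from signs to vectors by Grothendieck's inequality. The proof below is the classical one [Gro53, LP68], phrased in terms of random hyperplanes.

**Lemma 3.** *Suppose a real $n\times n$ matrix $M$ satisfies $\big|\sum_{i,j}M_{ij}s_it_j\big|\le\Delta$ for all $s,t\in\{-1,1\}^n$. Then $\big|\sum_{i,j}M_{ij}\,x_i\cdot y_j\big|\le\frac52\Delta$ for all vectors $x_i,y_j$ of norm at most 1.*

*Proof.* We may assume that the vectors are unit vectors, by padding the $x_i$ in one new coordinate and the $y_j$ in another. Let $\theta_{ij}$ be the angle between $x_i$ and $y_j$, and let $c_{ij}=1-2\theta_{ij}/\pi$. A random hyperplane through the origin separates $x_i$ from $y_j$ with probability $\theta_{ij}/\pi$. So for a standard Gaussian vector $g$,

$$E[\operatorname{sgn}(g\cdot x_i)\operatorname{sgn}(g\cdot y_j)]=c_{ij}.$$

Take independent copies $g_1,\dots,g_k$ of $g$, and set $s_i=\prod_r\operatorname{sgn}(g_r\cdot x_i)$ and $t_j=\prod_r\operatorname{sgn}(g_r\cdot y_j)$. Then $E[s_it_j]=c_{ij}^k$, and hence $\big|\sum_{i,j}M_{ij}c_{ij}^k\big|\le\Delta$ for every $k\ge1$. Since $x_i\cdot y_j=\cos\theta_{ij}=\sin(\frac\pi2c_{ij})$, the Taylor series of the sine gives

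$$\Big|\sum_{i,j}M_{ij}\,x_i\cdot y_j\Big|\le\sum_{k\text{ odd}}\frac{(\pi/2)^k}{k!}\,\Delta=\sinh(\pi/2)\,\Delta\le\tfrac52\Delta.\qquad\square$$

## 4 A Backward Quarter

We can now prove the main theorem.

**Theorem 1.** *Let $16<d\le n$ and $p=d/n$, and choose $G$ from $\vec G_p$. With probability at least $1-(4/e^2)^n$,*

$$\frac{P_R(G)}{P(G)}\le\frac32+\frac{24}{\sqrt d-4}.$$

*In particular, if $d=\omega(1)$, then with high probability $P_R(G)/P(G)\le 3/2+o(1)$, which is less than 1.64 for sufficiently large $n$.*

*Proof.* Assume the conclusion of Lemma 2. Taking all signs equal to 1 gives $\big||A|-dn\big|\le4n\sqrt d$. By Lemma 3, all vectors $x_i,y_j$ of norm at most 1 satisfy

$$\Big|\sum_{ij\in A}x_i\cdot y_j-p\sum_{i,j\in V}x_i\cdot y_j\Big|\le10n\sqrt d. \tag{4}$$

Apply this to the vectors of Lemma 1. For every feasible solution,

$$\sum_{ij\in A}f_{ij}\;\le\;|A|-\sum_{ij\in A}x_i\cdot y_j\;\le\;|A|-\frac{dn-p}{4}+10n\sqrt d\;\le\;\frac34|A|+12n\sqrt d .$$

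Now divide by $P(G)\ge|A|/2$ and use $|A|\ge n\sqrt d\,(\sqrt d-4)$. $\square$

## 5 Discussion

The proof of Theorem 1 looks at only one cut, and one may ask how much this loses. The answer changes around $d=\log^2 n$.

A logarithmic loss between cuts and orderings is familiar from Charikar, Makarychev and Makarychev [CMM07], and multiscale examples underlie the hardness result of [GMR08]. The arguments below are in the same spirit. Yu [Yu26] and Arvanitakis et al. [ACLM26] give strong refutation algorithms for random ordering problems in general, and Yu also decomposes the order relation at a polylogarithmic cost. Those papers design their own certificates, while our statements concern Newman's program.

**Proposition 1.** *If $d=\omega(\log^2n)$, then $P_R(G)/P(G)=1+o(1)$ with high probability.*

*Proof.* Label the positions, in order, by binary strings of length $b=\lceil\log_2n\rceil$. Let $u_i(w)$ be the sum of the $u_i^h$ over positions $h$ with prefix $w$. Grouping the pairs $h<\ell$ by their longest common prefix gives

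$$f_{ij}=\sum_{k=0}^{b-1}\ \sum_{|w|=k}u_i(w0)\cdot u_j(w1).$$

For each $k$, the inner sum is the inner product of the concatenated vectors $(u_i(w0))_{|w|=k}$ and $(u_j(w1))_{|w|=k}$. By (1), their squared norms are at most $\|v_0\|^2=1$. Apply (4) for each $k$ and use $f_{ij}+f_{ji}\le1$. This gives $P_R(G)\le dn/2+10bn\sqrt d=(1+o(1))|A|/2$. $\square$

This range includes $d=2^{\sqrt{\log n}}$, the density used in [NV01]. For sparser graphs, the single cut loses nothing asymptotically.

**Proposition 2.** *Let $n$ be even, $d=\omega(1)$ and $d=o(\log^2n)$. If the dimension of the vectors is unrestricted, then $P_R(G)/P(G)=3/2+o(1)$ with high probability.*

*Proof.* By Theorem 1, only the lower bound remains. Cut any ordering into $k=\lceil d^{1/4}\rceil$ nearly equal consecutive blocks. A forward edge ends in its own block or a later one. Applying (4) to indicator vectors, once per block, gives $P(G)\le(\frac12+O(1/k))dn+10kn\sqrt d=(\frac12+o(1))dn$. We now construct a solution of value $(\frac34-o(1))dn$.

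Let $S=M-M^T$, and write $\|\cdot\|$ for the operator norm. Seginer [Seg00] proved that a matrix $Y$ with i.i.d. mean-zero entries has $E\|Y\|$ at most an absolute constant times the sum of the expected largest Euclidean row norm and the expected largest Euclidean column norm. Let $Y$ be $M$ with its diagonal resampled like the other entries, so that $S=Y-Y^T$. Each squared row or column norm of $Y$ is at most $d+B$, where $B$ is binomial with parameters $n,p$. As $E[e^B]\le e^{2d}$, the expected maximum of $n$ such variables $B$ is at most $\ln n+2d$. Hence $E\|S\|=O(\sqrt{d+\log n})$, and $\|S\|=o(\log n)$ with high probability.

Put $q=n/2$, $L=\ln q$, $r=1-1/q$ and $\epsilon=2(1+\|S\|)/L=o(1)$. Let $N$ be the $q\times q$ cyclic shift, with $N(h,h+1)=1$, and define

$$R=\frac1L\sum_{k\ge1}\frac{r^k}{k}N^k .$$

This matrix is circulant and doubly stochastic. Since $\frac1q\sum_{h<\ell}N^k(h,\ell)\ge1-k/q$,

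$$\frac1q\sum_{h<\ell}R(h,\ell)\ge1-\frac1L. \tag{5}$$

The eigenvalue of $R$ at a $q$th root of unity $\zeta$ is $-\ln(1-r\zeta)/L$. Its real part $\alpha$ lies in $[-1/L,1]$, and its imaginary part $\beta$ satisfies $|\beta|\le2/L$.

Let $J$ denote an all-ones matrix. Define a symmetric matrix $Q$ with $q\times q$ blocks $Q_{ii}=I$ and, for distinct $i,j\in V$,

$$Q_{ij}=(1-2\epsilon)\Big(\frac{1+S_{ij}}2R+\frac{1-S_{ij}}2R^T\Big)+\epsilon I+\frac\epsilon qJ .$$

All blocks are circulant and doubly stochastic, so the Fourier basis splits $Q$ into one $n\times n$ matrix for each $\zeta$. For $\zeta=1$ this matrix is $J$. For $\zeta\ne1$ it is

$$(1-c)I+cJ+\sqrt{-1}\,(1-2\epsilon)\beta S,\qquad\text{where } c=(1-2\epsilon)\alpha+\epsilon\in[0,1-\epsilon].$$

The last term is Hermitian with norm at most $\epsilon$. Therefore $Q$ is positive semidefinite, and there are vectors $w_i^h$ with $w_i^h\cdot w_j^\ell=Q_{ij}(h,\ell)/q\ge0$. For each $i$, the vectors $w_i^h$ are orthogonal. All inner products between the sums $\sum_hw_i^h$ equal 1, so these sums are one and the same unit vector $v_0$.

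Let $(u_i^1,\dots,u_i^n)$ be $(w_i^1,\dots,w_i^q,0,\dots,0)$ for $i\le q$, and $(0,\dots,0,w_i^1,\dots,w_i^q)$ for $i>q$. Set $v_i^h=\sum_{\ell\le h}u_i^\ell-\sum_{\ell>h}u_i^\ell$. By orthogonality these are unit vectors, and they satisfy (1) and (2). They satisfy (3) because $v_i^q=v_0$ for $i\le q$ and $v_i^q=-v_0$ for $i>q$.

By (5), an edge $ij$ has $f_{ij}\ge(1-2\epsilon)(1-1/L)$ unless $ji$ is also an edge or $i>q\ge j$. The expected number of edges of the first kind is at most $d^2=o(dn)$. By (4), there are $(\frac14+o(1))dn$ edges of the second kind. So $P_R(G)\ge(\frac34-o(1))dn$ with high probability. $\square$
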